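# A Trichotomy for Multi-Population Mean Field Games with Local Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for multi-population Mean Field Games are usually analysed under a monotonicity condition. We ask which interactions between populations allow guarantees in every environment. We consider finite games with a fixed local coupling and with transitions that do not depend on the mean field.

For smooth couplings, uniqueness in every environment forces monotonicity, after the populations are weighted and split into strongly connected components. Strict monotonicity in this sense is sufficient. We then classify all rational polynomial couplings in which each population is averse to its own crowd at some density. Computing an approximate equilibrium is either polynomial, CLS-complete or PPAD-complete. The Jacobian of the coupling determines the case, and the first case is exactly the monotone one. Finally, if a strongly connected coupling with this crowd aversion is neither monotone nor potential, then continuous-time Online Mirror Descent fails in some environment from almost every initialization.

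## 1. Introduction

Mean Field Games (MFGs) describe strategic interactions in infinite populations (Lasry & Lions, 2007). Perolat et al. (2021) solved very large MFGs with Online Mirror Descent (OMD) and analysed its convergence under a multi-population monotonicity condition. Their main multi-population example combines crowd aversion within each population with zero-sum chasing between populations.

That condition is useful because it concerns only the coupling, that is, how agents affect each other when they meet. Once checked, it applies to every geometry, horizon and private reward. It is also restrictive, since a predator need not gain exactly what its prey loses. One would like to know which other couplings allow such general guarantees.

Existing results do not settle this. A weighted form of monotonicity suffices for uniqueness (Cirant, 2015), but a gap separates it from the known counterexamples (Bardi & Fischer, 2019). Hardness results let the reduction design the interaction (Klimm & Warode, 2020; Yardim et al., 2024), so they do not determine the difficulty of a given model.

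We fix the coupling and let the environment vary. Throughout, the coupling is local and smooth, the game is finite, and transitions do not depend on the mean field.

Our first contribution is a converse to the uniqueness criterion. If one strongly connected group of populations admits no monotone weighting, then some environment has several equilibria.

Our second and main contribution is a complexity classification of rational polynomial couplings in which each population is crowd-averse somewhere. Monotone couplings are solvable in polynomial time. Non-monotone couplings that come from a saddle function that is concave for one side are CLS-complete. All others are PPAD-complete. Thus, unless CLS can be solved in polynomial time, monotonicity accounts for every polynomial-time case in this family.

Our third contribution concerns OMD. Among strongly connected couplings that are crowd-averse somewhere, only monotone and potential couplings can make it converge in every environment.

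## 2. Preliminaries on Mean Field Games

**Couplings and environments:** There are $N_p$ populations. A *coupling* is a $C^2$ map $f:\mathbb R_+^{N_p}\to\mathbb R^{N_p}$. An *environment* consists of finite sets $\mathcal X$ and $\mathcal A$, a horizon $N$, a kernel $p(\cdot|x,a)$, initial distributions $\mu_0^i$, private rewards $\bar r^i(x,a)$ and a cell volume $c>0$. At times $n=0,\dots,N$, population $i$ receives

$$r^i(x,a,\mu_n)=\bar r^i(x,a)-f^i(m_n(x)),\qquad m_n(x)=\frac1c\big(\mu^1_n(x),\dots,\mu^{N_p}_n(x)\big).$$

The volume converts masses into densities. For linear $f$ it only rescales the interaction.

**Exploitability:** A policy $\pi^i$ induces a flow $\mu^i$ and an occupation measure $\rho^i_n(x,a)=\mu^i_n(x)\pi^i_n(a|x)$. These measures form a polytope $\mathcal K^i$, described by the forward equation. Set $G^i(\rho)_{n,x,a}=-r^i(x,a,\mu_n)$. The exploitability is

$$\phi=\sum_i\phi^i,\qquad \phi^i=\max_{\rho'\in\mathcal K^i}\langle G^i(\rho),\rho^i-\rho'\rangle .$$

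An equilibrium is a policy with $\phi=0$. One exists by Brouwer's theorem.

**Components:** Draw an edge from $i$ to $j$ if $\partial_jf^i\not\equiv0$. A *component* is a strongly connected component of this graph. We order the components so that each depends only on itself and on earlier ones. The coupling is *connected* if there is a single component.

**Monotonicity:** A component $C$ is *monotone* if there are weights $w_i>0$ such that

$$\sum_{i\in C}w_i\big(f^i(m)-f^i(m')\big)(m^i-m'^i)\ge0\tag{1}$$

whenever $m$ and $m'$ agree outside $C$. It is *strictly monotone* if the inequality is strict for $m\ne m'$. Condition (1) is equivalent to

$$\sum_{i,j\in C}w_i\,z_i\,\partial_jf^i(m)\,z_j\ge0\quad\text{for all }m\text{ and }z.\tag{2}$$

With unit weights and a single component, this is the local form of the condition in Lemma 2 of Perolat et al. (2021).

**Reciprocity:** A component $C$ is *reciprocal* if there are constants $s_i\neq0$ with

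$$s_i\,\partial_jf^i\equiv s_j\,\partial_if^j\qquad(i,j\in C).$$

The vector $s$ is unique up to a scalar. Its signs split $C$ into two *teams*. A team $T$ is *convex* if the symmetric matrix $(|s_i|\partial_jf^i(m))_{i,j\in T}$ is positive semidefinite for all $m$. An empty team counts as convex. If one team is empty, the component is *potential*.

**Types:** A component has

- **type I** if it is monotone;
- **type II** if it is not monotone, is reciprocal, and has a convex team;
- **type III** otherwise.

The type of $f$ is the largest type among its components.

**Crowd aversion:** Theorems 2 and 3 use the following assumption.

**(A)** For each $i$, there is some $m$ with $\partial_if^i(m)>0$.

## 3. Background on search problems

PPAD is the class of search problems that reduce to finding an approximate Brouwer fixed point. PLS is the class of those that reduce to local search. Their intersection is CLS (Fearnley et al., 2023).

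**Box problems:** Let $g$ be a vector field on a box $\prod_\alpha[l_\alpha,h_\alpha]$ whose sides have length at least one. A point $v$ of the box is an *$\varepsilon$-solution* if, for all $\alpha$,

$$v_\alpha>l_\alpha+\varepsilon\ \Rightarrow\ g_\alpha(v)\le\varepsilon,\qquad v_\alpha<h_\alpha-\varepsilon\ \Rightarrow\ g_\alpha(v)\ge-\varepsilon.\tag{3}$$

Equivalently, $\|v-\Pi(v-g(v))\|_\infty\le\varepsilon$, where $\Pi$ projects onto the box. Changing $g$ by at most $\varepsilon'$ turns an $\varepsilon$-solution into an $(\varepsilon+\varepsilon')$-solution.

We use three problems. Each asks for an $\varepsilon$-solution for $g(v)=Mv+b$ with rational data.

- In AFF, the matrix $M$ is arbitrary.
- In SYM, it is symmetric.
- In SADDLE, $M=\begin{pmatrix}Q_1&R\\-R^\top&Q_2\end{pmatrix}$ with $Q_1,Q_2$ symmetric.

The *scale* of an instance is the largest of its bit length, $1/\varepsilon$ and the absolute values of its data. For an environment we also include $1/c$. A problem is *strongly* hard if it is hard on instances whose scale is polynomial in their length.

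**Proposition 1.** *(a) AFF is strongly PPAD-hard. (b) SYM is CLS-hard. (c) SADDLE is strongly PPAD-hard.*

We claim no novelty for this proposition. Appendix F derives (a) and (b) from published theorems, and gives credits and a full proof for (c).

## 4. Classification: uniqueness, complexity and Online Mirror Descent

**Theorem 1 (Uniqueness).** *Let $f$ be a coupling.*

1. *If every component is strictly monotone, every environment has a unique equilibrium flow.*
2. *If some component is not monotone, some environment with $N=1$ and two actions has at least three equilibrium flows.*

*Moreover, $f$ has type I if and only if, for every $\eta>0$, the coupling $m\mapsto f(m)+\eta m$ has a unique equilibrium flow in every environment.*

The proof is in Appendix C. Part 1 is the classical Lasry–Lions argument.

For fixed $f$, let $\mathrm{Nash}(f)$ be the following problem. The input is a rational environment, given by explicit tables with $N$ in unary, and a rational $\varepsilon>0$ in binary. The output is a policy with $\phi\le\varepsilon$.

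**Theorem 2 (Trichotomy).** *Let $f$ be a polynomial coupling with rational coefficients that satisfies (A).*

1. *If $f$ has type I, $\mathrm{Nash}(f)$ is solvable in polynomial time.*
2. *If $f$ has type II, $\mathrm{Nash}(f)$ is CLS-complete. It is solvable in time polynomial in the scale.*
3. *If $f$ has type III, $\mathrm{Nash}(f)$ is PPAD-complete and strongly PPAD-hard.*

*Both hardness results hold already for $N=1$ and two actions.*

The proof is in Appendix D.

Continuous-time entropic OMD is the dynamics

$$\frac{d}{dt}y^i_{n,t}(x,a)=Q_n^{i,\pi_t^i,\mu^{\pi_t}}(x,a),\qquad \pi^i_{n,t}(\cdot|x)=\operatorname{softmax}\big(y^i_{n,t}(x,\cdot)\big),$$

where $Q$ is the action value of the current policy against the current flow. We allow any initial value $y_0$.

**Theorem 3 (Online Mirror Descent).** *Let $f$ be a connected coupling that satisfies (A).*

1. *If $f$ is strictly monotone, then $\phi(\pi_t)\to0$ in every environment and for every $y_0$.*
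2. *If $f$ is neither monotone nor potential, there is an environment with a unique equilibrium flow in which $\phi(\pi_t)\not\to0$ for Lebesgue-almost every $y_0$.*

The proof is in Appendix E. Part 1 adds weights to the Lyapunov function of Perolat et al. (2021). The algorithm does not need to know these weights.

**Idea of the lower bounds:** Small groups of agents with two actions act as real variables. They interact through the Jacobian of $f$ at densities that we choose. Auxiliary groups can be eliminated by a Schur complement, provided that their own response is unique.

Any failure of monotonicity yields such a gadget with negative self-interaction. Together with crowd aversion, this generates every symmetric matrix. Any failure of reciprocity adds a non-symmetric gadget, and then every matrix is generated. The remaining type III couplings generate every quadratic saddle problem.

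## 5. Examples

### 5.1. Chasing with unequal stakes

Take three populations, indexed cyclically, with

$$f^i(m)=m^i+\alpha\, m^{i+1}+\beta\, m^{i-1},\qquad\alpha,\beta\in\mathbb Q.$$

Zero-sum chasing is the line $\alpha+\beta=0$. Averaging over rotations shows that the weights in (2) can be taken equal. The symmetric part of the Jacobian has eigenvalues $1+\alpha+\beta$ and $1-(\alpha+\beta)/2$. Reciprocity holds exactly when $\alpha=\beta$. Theorem 2 gives the following classification.

| Parameters | Complexity |
|---|---|
| $-1\le\alpha+\beta\le2$ | polynomial time |
| outside this strip, $\alpha=\beta$ | CLS-complete |
| outside this strip, $\alpha\ne\beta$ | PPAD-complete |

### 5.2. Two populations

Let $f(m)=Am$, where $A$ is a rational $2\times2$ matrix with positive diagonal. Then $f$ has type I if $\det A\ge0$ and type II otherwise. Nonlinearity changes this. The coupling $f(u,v)=(u+v^2,v+u^2)$ is neither monotone nor reciprocal, so it is PPAD-complete.

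### 5.3. Logarithmic crowd aversion

The chasing game of Perolat et al. (2021) uses $c=1$ and

$$f^i(m)=\log m^i-\sum_{j\ne i}r^{ij}m^j.$$

Varying $c$ varies the strength of the interaction relative to crowd aversion. Suppose that $(r^{ij})$ is rational and strongly connected. Letting all densities grow shows that (2) holds on the open orthant exactly when $w_ir^{ij}=-w_jr^{ji}$ for all $i\ne j$.

Our counterexamples and reductions apply to this coupling too. They evaluate $f^i$ only where $m^i>0$, and they expand it only around interior rational points, where its Jacobian is rational. So the zero-sum condition, up to weights, is necessary for uniqueness at all interaction strengths. Without it the problem is CLS-hard.

## 6. Related work

Weighted monotonicity goes back to Rosen (1965) and was applied to multi-population MFGs by Cirant (2015). Bardi & Fischer (2019) construct multiple equilibria and observe that the gap to the sufficient conditions is wider for several populations. Graber & Mészáros (2022) give other uniqueness criteria. These use the structure of the control problem, which is arbitrary in Theorem 1. For a single matrix, our Lemma 2 is a version of the alternative of Barker et al. (1978); see also Kraaijevanger (1991).

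Recent algorithms strengthen the guarantees available within monotone classes (Isobe et al., 2024; Aydın et al., 2026; Bayraktar et al., 2026). Yardim et al. (2024) prove PPAD-completeness for general MFGs. Klimm & Warode (2020) prove it for congestion games with player-specific affine costs. In both works the interaction is part of the input. We know of no earlier classification for fixed couplings.

Our upper bounds use standard tools: ellipsoid certificates (Nemirovski et al., 2010) and smoothing of a concave maximization. The gadgets are inspired by electrical network synthesis with negative resistors and gyrators (Carlin & Youla, 1961). The test for reciprocity is Kolmogorov's cycle criterion.

## 7. Conclusion

For rational polynomial local couplings satisfying (A), monotonicity and reciprocity, together with convexity of the teams, determine the complexity of equilibrium computation. The lower bounds are worst-case over environments, so particular geometries may be easier. We have not classified couplings that violate (A), nonlocal couplings, or transitions that depend on the mean field. Theorem 3 also leaves open the behaviour of OMD for monotone or potential couplings that are not strictly monotone.

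## A. Games with a prescribed linearization

A *network* consists of:

- finitely many *variables* $\alpha$, each owned by a population $i(\alpha)$;
- finitely many *sites* $k$, each with a base point $m_k\in(0,\infty)^{N_p}$;
- real *loads* $z_{k\alpha}$.

Its matrix is

$$M_{\alpha\beta}=\sum_k z_{k\alpha}\,\partial_{i(\beta)}f^{i(\alpha)}(m_k)\,z_{k\beta}.\tag{4}$$

Given a vector $b$, and $v$ with entries in $[-1,1]$, put $u_k^j=\sum_{\beta:\,i(\beta)=j}z_{k\beta}v_\beta$ and

$$g^\delta_\alpha(v)=b_\alpha+\sum_kz_{k\alpha}\frac{f^{i(\alpha)}(m_k+\delta u_k)-f^{i(\alpha)}(m_k-\delta u_k)}{2\delta}.$$

For small $\delta$, Taylor's formula gives

$$\|g^\delta(v)-Mv-b\|_\infty\le C_0\,\delta\,\|v\|_\infty^2.\tag{5}$$

**Lemma 1.** *Fix numbers $\theta_\alpha>0$. For every small $\delta>0$ there is an environment with $N=1$, actions $\pm$, and a state $\alpha$ for each variable, with the following property. Writing $v_\alpha=2\pi_0^{i(\alpha)}(+|\alpha)-1$,*

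$$Q_0^{i(\alpha)}(\alpha,-)-Q_0^{i(\alpha)}(\alpha,+)=\frac{4\delta^2}{\theta_\alpha}g_\alpha^\delta(v),\qquad \phi=2c\delta^2\sum_\alpha\big(|g^\delta_\alpha(v)|+v_\alpha g^\delta_\alpha(v)\big).\tag{6}$$

*In particular, if $\phi\le2c\delta^2\varepsilon^2$, then $v$ is an $\varepsilon$-solution for $g^\delta$. Equilibria correspond to exact solutions.*

*Proof.* Besides the states $\alpha$, take two absorbing states $k^+,k^-$ for each site and an absorbing sink. The initial densities are as follows.

- At $\alpha$, population $i(\alpha)$ has density $\theta_\alpha$ and the others are absent.
- At each of $k^\pm$, population $i$ has density $m_k^i-\delta\sum_{i(\alpha)=i}|z_{k\alpha}|$, which is positive for small $\delta$.
- The remaining mass is at the sink. We choose $c$ small enough that it is positive for every population.

From $\alpha$, action $\pm$ leads to $k^{\pm\operatorname{sign}z_{k\alpha}}$ with probability $2\delta|z_{k\alpha}|/\theta_\alpha$. The remaining probability goes to the sink. Set $\bar r^i(\alpha,\pm)=\mp2\delta^2b_\alpha/\theta_\alpha$, and let all other private rewards be zero.

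At time 1, the density vector at $k^\pm$ is $m_k\pm\delta u_k$. Both actions reach the sink with the same probability. This gives the first identity in (6).

Choices matter only at the states $\alpha$ at time 0. The mass there is $c\theta_\alpha$, and the worse action has probability $(1+v_\alpha\operatorname{sign}g^\delta_\alpha)/2$. This gives the second identity.

Finally, a violation of (3) makes one summand in (6) exceed $\varepsilon^2$. ∎

Suppose that the base points come from a fixed finite set and that $\theta_\alpha=1$. Let $S$ bound the numbers of sites and variables, the loads and $\|b\|_\infty$. Then $C_0$, $1/c$ and the required lower bound on $1/\delta$ can all be taken polynomial in $S$.

## B. Gadgets

**Lemma 2.** *If a component $C$ is not monotone, there is a nonempty network with distinct owners in $C$ whose matrix $B$ satisfies $B\mathbf 1<0$ in every coordinate. If $C$ is reciprocal, the owners can be taken in any given non-convex team.*

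*Proof.* Write $A(m)=(\partial_jf^i(m))_{i,j\in C}$. Consider all finite sums of vectors $\big(z_i(A(m)z)_i\big)_{i\in C}$, with $m$ interior and $z\in\mathbb R^C$. They form a convex cone.

Suppose that this cone misses the open negative orthant. Separation gives $w\ge0$, $w\neq0$, satisfying (2). If $w_i>0$ and $w_j=0$, apply (2) to $z=e_i+te_j$ for all real $t$. This gives $\partial_jf^i\equiv0$. Strong connectivity therefore forces $w>0$, so $C$ is monotone, a contradiction.

Hence there are $m_k,z_k$ with $\sum_kz_{ki}(A(m_k)z_k)_i<0$ for all $i\in C$. By (4), these data form the required network.

For a non-convex team, choose an interior $m$ and an eigenvector $z$ of its symmetric matrix with eigenvalue $-\lambda<0$. Extend $z$ by zero. Then $z_i(A(m)z)_i=-\lambda z_i^2/|s_i|$. Use a single site, with one variable for each $i$ in the support of $z$. ∎

A *P-matrix* is a matrix whose principal minors are all positive. By Fiedler & Pták (1962), $H$ is a P-matrix if and only if every $e\neq0$ has a coordinate with $e_\alpha(He)_\alpha>0$. By compactness, there is then $\gamma_H>0$ with

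$$\max_\alpha e_\alpha(He)_\alpha\ge\gamma_H\|e\|_\infty^2.\tag{7}$$

A *gadget* is a network whose variables are split into terminals $T$ and internal variables $I$, such that $M_{II}$ is a P-matrix. The set $I$ may be empty. The *response* of the gadget is $M_{TT}-M_{TI}M_{II}^{-1}M_{IT}$.

**Lemma 3.** *Assume (A). The following gadgets exist, with rational base points and loads.*

*(a) For every population, a gadget with one terminal, owned by that population, and positive response.*

*(b) For every non-monotone component, a gadget with one terminal, owned by some member, and negative response. If the component is reciprocal, the owner can be taken in any given non-convex team.*

*(c) For every member $i$ of a non-reciprocal component, a gadget with two terminals, both owned by $i$, and non-symmetric response.*

*(d) For $i,j$ in opposite teams of a reciprocal component, a gadget with terminals owned by $i$ and $j$ whose two off-diagonal responses have negative product.*

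*Proof.* All the required properties are open conditions on the data, so it suffices to use real data.

(a) Use one variable and one site at which $\partial_if^i>0$. Adding such a private site to any network increases one diagonal entry by any chosen positive amount.

(b) Take $B$ from Lemma 2. By (a), $B'=B+t\,\mathrm{Id}$ is the matrix of a network for every $t>0$. Choose $t$ small so that $B'\mathbf1<0$ and no principal minor of $B'$ vanishes. Then $B'$ is not a P-matrix, so there is a minimal set $J$ with $\det B'_{JJ}<0$.

Delete the variables outside $J$, choose one terminal in $J$, and let $I$ be the rest. By minimality, $B'_{II}$ is a P-matrix. The response is $\det B'_{JJ}/\det B'_{II}<0$.

For (c) and (d), take populations $i_0,\dots,i_L$ in the component, with consecutive ones distinct, and base points $m_1,\dots,m_L$. Let variable $l$ be owned by $i_l$. Let site $l$ have load one on variables $l-1$ and $l$. The terminals are $0$ and $L$.

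Add private sites until the internal block $H$ is strictly diagonally dominant with positive diagonal. It is then a P-matrix. The whole matrix is tridiagonal, so the off-diagonal responses are

$$\frac{(-1)^{L-1}}{\det H}\prod_{l=1}^L\partial_{i_l}f^{i_{l-1}}(m_l)\qquad\text{and}\qquad\frac{(-1)^{L-1}}{\det H}\prod_{l=1}^L\partial_{i_{l-1}}f^{i_l}(m_l).\tag{8}$$

(d) Choose a walk from $i$ to $j$ with nonzero first product. By reciprocity, the ratio of the two products is $s_j/s_i<0$.

(c) Suppose that the two products agree for all closed walks from $i$ and all base points. Call $(j,j',m)$ an *arc* if $j\ne j'$ lie in the component, $m$ is interior and $\partial_{j'}f^j(m)\ne0$.

Every arc lies on a closed walk of arcs from $i$. Hence its reverse is an arc at the same $m$. Label the arc with $\partial_{j'}f^j(m)/\partial_jf^{j'}(m)$. The labels multiply to one along every closed walk of arcs from $i$.

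Define $s_j$ as the product of the labels along a walk of arcs from $i$ to $j$. This does not depend on the walk, since any two walks can be closed by the same return walk. Then $s_j\partial_{j'}f^j=s_{j'}\partial_jf^{j'}$ on arcs, and both sides vanish at the other interior points. By continuity the component is reciprocal, a contradiction. ∎

**Attaching gadgets:** Start with *main* variables $v$ that have owners but no sites. To attach a copy of a gadget, replace each terminal by a linear form in the main variables with the same owner. The copy has its own sites and internal variables.

If the terminals are replaced by $Lv$, the new loads are $\sum_tz_{kt}L_{t\alpha}$, so the result is again a network. A copy with response $\Sigma$ adds $L^\top\Sigma L$ to the *total response*, which is the Schur complement onto the main variables.

**Lemma 4.** *Let a network be assembled from copies of gadgets in a fixed finite list, with total response $\Sigma$. Give its field a constant term $b$ on the main variables and zero on the others. Let the main variables range over $[-1,1]$ and the internal ones over $[-R,R]$, where*

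$$R\ge1+\max_v\|M_{II}^{-1}M_{IT}v\|_\infty .$$

*For $0\le\varepsilon<1$, every $\varepsilon$-solution $(v,u)$ satisfies*

$$\|u+M_{II}^{-1}M_{IT}v\|_\infty\le\varepsilon/\gamma,$$

*where $\gamma>0$ depends only on the list. Moreover, $v$ is an $\varepsilon(1+\|M_{TI}\|_{\infty\to\infty}/\gamma)$-solution for $\Sigma v+b$.*

*Proof.* Put $e=u+M_{II}^{-1}M_{IT}v$. The field on the internal variables is $M_{II}e$. If $e_\alpha>0$, then $u_\alpha>-R+1$, so $(M_{II}e)_\alpha\le\varepsilon$. The case $e_\alpha<0$ is symmetric. Thus $e_\alpha(M_{II}e)_\alpha\le\varepsilon|e_\alpha|$ for all $\alpha$.

The matrix $M_{II}$ is block diagonal, and (7) on each block gives the first claim. The field on the main variables is $\Sigma v+b+M_{TI}e$, which gives the second. ∎

Multiplying the loads of the internal variables by $R$ rescales their ranges to $[-1,1]$. An $\varepsilon$-solution of the rescaled problem gives an $R\varepsilon$-solution of the original one.

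## C. Proof of Theorem 1

**Part 1.** Let $\rho,\rho'$ be equilibria whose flows agree on all components before $C$. Adding the equilibrium inequalities with weights gives

$$0\ge\sum_{i\in C}w_i\langle G^i(\rho)-G^i(\rho'),\rho^i-\rho'^i\rangle=c\sum_{n,x}\sum_{i\in C}w_i\big(f^i(m_n(x))-f^i(m'_n(x))\big)\big(m_n^i(x)-m_n'^i(x)\big).$$

These $f^i$ do not depend on later components. Strict monotonicity therefore makes the flows agree on $C$. We conclude by induction.

**Part 2.** Apply Lemma 1 to the network of Lemma 2, with $b=0$. The field $g^\delta$ is odd, and $g^\delta(\mathbf1)<0$ for small $\delta$. By (6), the points $v=\mathbf1$, $0$ and $-\mathbf1$ are equilibria. Their flows differ at any site with a nonzero load.

**The equivalence.** Adding $\eta m$ preserves the components and turns monotone components into strictly monotone ones. If some component is not monotone, the inequality $B\mathbf1<0$ persists for small $\eta$, and the proof of Part 2 applies. ∎

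## D. Proof of Theorem 2

### D.1. Hardness

The gadgets of Lemma 3 depend only on $f$ and have rational matrices. In AFF, SYM and SADDLE we may take every interval to be $[-1,1]$. To do so, shift and rescale each variable, and multiply its field by the same scaling factor.

**Symmetric matrices.** Let $i$ own the terminal of a negative gadget, and let $i$ own all main variables. Every rational symmetric matrix is a rational combination of the matrices $\ell\ell^\top$ with $\ell=e_\alpha$ or $\ell=e_\alpha+e_\beta$.

A one-terminal gadget with response $\sigma$, attached at $t\,\ell^\top v$, contributes $\sigma t^2\ell\ell^\top$. Both signs of $\sigma$ are available. A positive rational $a/a'=aa'/a'^2$ is a sum of $O(1+\log(aa'))$ rational squares, by the binary expansion of $aa'$. So we can add any rational symmetric matrix to the total response in polynomial time.

This realizes SYM whenever some component is not monotone.

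**Arbitrary matrices.** Suppose that this component is also non-reciprocal. Let $\Sigma$ be the response from Lemma 3(c) for the same $i$, and let $M^\circ$ be the target matrix. For each pair $\alpha<\beta$, attach a copy at $(tv_\alpha,v_\beta)$, where

$$t=\frac{M^\circ_{\alpha\beta}-M^\circ_{\beta\alpha}}{\Sigma_{12}-\Sigma_{21}}.$$

The total response now has the same skew part as $M^\circ$. Correct its symmetric part as above. This realizes AFF.

**Saddle matrices.** Any other type III component is reciprocal with two non-convex teams. Choose a population with a negative gadget in each team. Let these two populations own the two blocks of variables.

Let $a,a'$ be the off-diagonal responses from Lemma 3(d). For each pair $\alpha,\beta$ in the first and second block, attach a copy at $(\operatorname{sign}(a)R_{\alpha\beta}v_\alpha,v_\beta)$. Then correct the diagonal blocks, which are symmetric. We obtain

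$$\begin{pmatrix}|a|Q_1&|a|R\\-|a'|R^\top&|a'|Q_2\end{pmatrix}.$$

After scaling $b$ likewise, this is the SADDLE field with its two blocks multiplied by fixed positive constants.

**From networks to games.** In each case, apply Lemma 4, rescale, and apply Lemma 1 with $\theta_\alpha=1$. Let $S$ be the scale of the source instance. By (5) and (6), we can choose $\delta$, $c$ and the target exploitability inverse polynomial in $S$, so that every answer to $\mathrm{Nash}(f)$ solves the source instance.

The number of states and all bit lengths are polynomial in the source length. The new scale is polynomial in $S$. Proposition 1 now gives both hardness claims.

### D.2. Upper bounds

We use Euclidean norms here. Let $\Lambda\ge1$ bound the size and the Lipschitz constant of the field under consideration. Let $D\ge1$ bound the diameter of its polytope and the norms of its points. Both are polynomial in the scale.

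**Membership in PPAD.** Let $\mathcal K=\prod_i\mathcal K^i$. The map $\rho\mapsto\operatorname{Proj}_{\mathcal K}(\rho-G(\rho))$ is computable in polynomial time. Its Lipschitz constant is at most exponential in a polynomial of the input length. Finding a point that such a map moves by at most $\varepsilon'$ is in PPAD (Etessami & Yannakakis, 2010). By the projection inequality, such a point has $\phi\le(\Lambda+D)\varepsilon'$.

For the remaining bounds, solve the components in order and freeze the policies already computed. Later components do not affect the exploitability of earlier ones. The number of components is fixed, and PLS is closed under polynomial-time Turing reductions (Buss & Johnson, 2012). It therefore suffices to treat one component $C$. From now on, $\mathcal K=\prod_{i\in C}\mathcal K^i$.

**Type I.** The admissible weights form a nonempty semialgebraic set defined over $\mathbb Q$. Fix an algebraic point $w$ in it. The field $G_w=(w_iG^i)_{i\in C}$ is monotone. Rounding $w$ gives a rational field $\tilde G$ within $\varepsilon'/D$ of it, where $\varepsilon'\in(0,1)$ is chosen below.

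Run the central-cut ellipsoid method (Grötschel et al., 1988) in the affine hull of $\mathcal K$. At a centre outside $\mathcal K$, use a violated constraint. At a centre $\rho_t\in\mathcal K$, use the cut $\langle\tilde G(\rho_t),\rho-\rho_t\rangle\le0$. Stop if a cut is trivial, or when the volume falls below that of $\mathcal K$ shrunk by the factor $\varepsilon'/(\Lambda D)$. This takes time polynomial in the input length and $\log(1/\varepsilon')$.

No point of $\mathcal K$ satisfies all these cuts with slack $\varepsilon'$. Otherwise no cut would be trivial, and the copy of $\mathcal K$ shrunk towards that point would satisfy them all. By duality, linear programming finds convex weights $\lambda_t$ such that

$$\sum_t\lambda_t\langle G_w(\rho_t),\rho_t-\rho\rangle\le2\varepsilon'\qquad\text{for all }\rho\in\mathcal K.$$

Put $\bar\rho=\sum_t\lambda_t\rho_t$. Monotonicity gives $\langle G_w(\rho),\bar\rho-\rho\rangle\le2\varepsilon'$. Taking $\rho=\bar\rho+\sqrt{\varepsilon'}(\rho'-\bar\rho)$ yields

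$$\sum_{i\in C}w_i\phi^i=\max_{\rho'\in\mathcal K}\langle G_w(\bar\rho),\bar\rho-\rho'\rangle\le(2+\Lambda D^2)\sqrt{\varepsilon'}.$$

A value of $\varepsilon'$ with polynomial bit length suffices.

**Type II.** We may take $s$ rational, with the negative team convex. By reciprocity there is a rational polynomial $\Phi$ with $\partial_i\Phi=s_if^i$ for $i\in C$. Let $u$ and $v$ be the occupation measures of the positive and negative teams, and set

$$\mathcal L(u,v)=c\sum_{n,x}\Phi(m_n(x))-\sum_{i\in C}s_i\langle\bar r^i,\rho^i\rangle .$$

Then $\nabla_{\rho^i}\mathcal L=s_iG^i$, and $\mathcal L$ is concave in $v$. With $\tau=\varepsilon'/D^2$, define

$$\Psi(u)=\max_v\Big[\mathcal L(u,v)-\frac\tau2\|v\|^2\Big].$$

The maximizer $v(u)$ is unique and $(\Lambda/\tau)$-Lipschitz. Hence $\nabla\Psi(u)=\nabla_u\mathcal L(u,v(u))$ is Lipschitz with constant $\Lambda'=\Lambda+\Lambda^2/\tau$. Convex programming computes $v(u)$, $\Psi(u)$ and $\nabla\Psi(u)$ to polynomially many bits in polynomial time.

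At $(u,v(u))$, the negative team has $\sum|s_i|\phi^i\le\tau D^2=\varepsilon'$. The positive team has

$$\sum s_i\phi^i=\max_{u'}\langle\nabla\Psi(u),u-u'\rangle.$$

If this exceeds $\varepsilon'$, a projected gradient step of size $1/\Lambda'$ decreases $\Psi$ by at least $\zeta=\varepsilon'^2/(2\Lambda'D^2)$.

Represent $u$ by policies on a dyadic grid with polynomially many bits. Make the evaluation and rounding errors in one step total less than $\zeta/2$. The rounded step and the computed value of $\Psi$ then define a PLS instance. Every local optimum has gap at most $\varepsilon'$. For suitable $\varepsilon'$, it solves the component when combined with an accurate value of $v(u)$.

Thus $\mathrm{Nash}(f)\in\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$. The range of $\Psi$ and $1/\zeta$ are polynomial in the scale. Iterating until the computed decrease is below $\zeta/2$ therefore takes time polynomial in the scale. ∎

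## E. Proof of Theorem 3

**Part 1.** Fix an equilibrium $\pi^*$ and put

$$H^i(t)=\sum_{n,x}\mu_n^{i,*}(x)\,\mathrm{KL}\big(\pi_n^{i,*}(\cdot|x)\,\|\,\pi^i_{n,t}(\cdot|x)\big).$$

Each divergence has derivative $\langle\pi_t-\pi^*,Q\rangle$. Telescoping with the Bellman equation, as in Appendix D of Perolat et al. (2021), gives $\dot H^i=-\langle G^i(\rho_t),\rho^i_t-\rho^{i,*}\rangle$. Hence $\sum_iw_i\dot H^i=-E(\rho_t)$, where

$$E(\rho)=\langle G_w(\rho^*),\rho-\rho^*\rangle+\langle G_w(\rho)-G_w(\rho^*),\rho-\rho^*\rangle .$$

Both terms are nonnegative, so $E(\rho_t)$ is integrable. It is Lipschitz in $t$ because $Q$ is bounded. It therefore tends to zero.

If $E(\rho)=0$, strict monotonicity gives $\mu=\mu^*$, and the first term shows that $\rho$ is a best response. So every limit point of $\rho_t$ is an equilibrium.

**Part 2.** We first assemble a network with two main variables and total response

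$$\Sigma=\begin{pmatrix}-\lambda&a\\a'&d\end{pmatrix},\qquad aa'<0,\quad d>0,\quad0<\lambda<\min\big(|a|,|aa'|/d\big).$$

If $f$ is not reciprocal, the construction in D.1, with real coefficients, gives any matrix. If $f$ is reciprocal, both teams are nonempty. Give variable 1 to a population with a negative gadget and variable 2 to a member of the other team. Use Lemma 3(d), then adjust the diagonal by Lemma 3(a,b).

At an exact solution for $\Sigma v$, we have $v_2=\Pi(-a'v_1/d)$. If $v_1\ne0$, then $-\lambda v_1+av_2$ is nonzero and has the sign of $v_1$, which contradicts (3). So $v=0$.

Let $M$ be the matrix of the whole rescaled network, and let $v$ now denote all its variables. By Lemma 4, zero is the only solution for $Mv$. The matrix $M$ is invertible because $\det\Sigma>0$. Deleting row and column 2 leaves a matrix with negative determinant, because $\Sigma_{11}<0$. That submatrix has a negative real eigenvalue.

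Take $\theta_\alpha=1$ for $\alpha\ne2$ and take $\theta_2$ large. By continuity of eigenvalues, $\operatorname{diag}(1/\theta)M$ has an eigenvalue with negative real part.

Apply Lemma 1 with $b=0$. By compactness, all solutions for $g^\delta$ tend to zero as $\delta\to0$. For small $\delta$ they are interior, so they satisfy $g^\delta(v)=0$. Invertibility of $M$ and (5) then force $v=0$. The equilibrium flow is therefore unique.

By (6), OMD induces the closed system

$$\dot v_\alpha=-\frac{2\delta^2}{\theta_\alpha}(1-v_\alpha^2)\,g^\delta_\alpha(v).$$

Its linearization at zero is $-2\delta^2\operatorname{diag}(1/\theta)M$, which has an unstable eigenvalue. By the centre-stable manifold theorem (Shub, 1987, Theorem III.7), every orbit converging to zero eventually lies in a fixed $C^1$ manifold of positive codimension. The preimages of this manifold at integer times form a null set.

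The map $y_0\mapsto v(0)$ is a submersion, so the corresponding set of $y_0$ is also null. Finally, $\phi(\pi_t)\to0$ would imply $v(t)\to0$. ∎

## F. Proof of Proposition 1

**(a)** Rubinstein (2018) proves that, for some constant $\varepsilon_0>0$, finding an $\varepsilon_0$-Nash equilibrium of a bounded-payoff polymatrix game of degree three with two actions per player is PPAD-hard. Each player's payoff difference is affine in the mixing probabilities and bounded. An $\varepsilon$-solution for the resulting field is an $O(\varepsilon)$-Nash equilibrium.

**(b)** Fearnley et al. (2024) prove that finding a KKT point of a rational quadratic polynomial on $[0,1]^d$ is CLS-complete. These points are the exact solutions of SYM.

Given an $\varepsilon$-solution, write each implication in (3) as a disjunction of two linear inequalities, and keep one that holds. Minimize the tolerance, over nonnegative values and points of the box, subject to the kept inequalities. The optimum of this linear program is either zero or at least $2^{-\mathrm{poly}}$. Hence a sufficiently small $\varepsilon$ of polynomial bit length yields an exact solution.

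**(c)** Step 1 below adapts the construction of Bernasconi & Castiglioni (2026). To our knowledge, the quadratic case has also been obtained by Bernasconi et al. (2026). The proof does not rely on either paper.

For a function with minimizing and maximizing variables, its *field* is the gradient with the signs of the maximizing coordinates reversed. SADDLE is the case of quadratic functions.

Take an AFF instance $F(z)=Mz+b$ on $[0,1]^d$. Let the integer $S\ge2$ bound $d$, $\sup\|F\|_\infty$, the absolute column sums of $M$ and the inverse accuracy. We must find a $1/S$-solution.

**Step 1: a smooth saddle function.** Let $\chi$ equal $0$ on $(-\infty,0]$, $6t^5-15t^4+10t^3$ on $[0,1]$, and $1$ on $[1,\infty)$. Set

$$K=32S^5,\qquad n=C_1S^{17},\qquad \varepsilon=\frac1{8nSK^2},$$

where $C_1$ is a large absolute integer.

A *node* is a pair $q=(j,k)$ with $1\le j\le d$ and $1\le k\le S$. For each node and each integer $|l|\le n$, take a minimizing vector $x^{ql}$ and a maximizing vector $y^{ql}$ in $[0,1]^d$. Put $e^{ql}=x^{ql}-y^{ql}$ and define

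$$D_q=\sum_l\|e^{ql}\|_2^2,\qquad H_q=\sum_l\langle F(x^{ql}),e^{ql}\rangle,\qquad\sigma_q=\chi(D_q-d-1),$$

$$z_j=\frac1S\sum_k\sigma_{jk},\qquad \omega_{jk}=\chi\big(S(z_j-F_j(z))-k+1\big),$$

$$\mathcal L_0=\sum_q\omega_qH_q+\sum_{q,l}\frac l{2K}\|e^{ql}\|_2^2.$$

Let $\Delta_q=2\sum_{q'}H_{q'}\,\partial\omega_{q'}/\partial D_q$ and $\kappa_{ql}=l/K+\Delta_q$. With indices omitted, the fields of $x^{ql}$ and $y^{ql}$ are

$$\kappa e+\omega\big(F(x)+M^\top e\big)\qquad\text{and}\qquad\kappa e+\omega F(x).$$

Consider an $\varepsilon$-solution. If $e_j>\varepsilon$, then $x_j>\varepsilon$ and $y_j<1-\varepsilon$. So the first field is at most $\varepsilon$ and the second is at least $-\varepsilon$ in that coordinate. The case $e_j<-\varepsilon$ is symmetric. Therefore

$$\|e^{ql}\|_\infty\le\max\Big(\varepsilon,\frac{\varepsilon+2S\omega_q}{|\kappa_{ql}|}\Big).\tag{9}$$

For fixed $q$, the numbers $\kappa_{ql}$ form an arithmetic progression with step $1/K$. Rank them by absolute value, starting from rank zero. The one of rank $t$ has absolute value at least $t/(2K)$.

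Thus (9) gives $\sum_l\|e^{ql}\|_\infty=O(SK\log n)$ and $|H_q|=O(S^3K\log n)$. There are at most $S^2$ nodes, and $|\partial\omega_{q'}/\partial D_q|=O(S)$. Hence $|\Delta_q|=O(S^6K\log n)$, which is at most $n/K-1$ when $C_1$ is large. So at least $K$ indices $l$ have $|\kappa_{ql}|\le1$.

If some $x^{ql}$ is a $1/S$-solution for $F$, we are done. Assume that none is.

- Suppose $\omega_q=0$. By (9), all but at most one $l$ have $\|e^{ql}\|_\infty\le2K\varepsilon$. Then $D_q\le d+1$, so $\sigma_q=0$.
- Suppose $\omega_q=1$. Every $l$ with $|\kappa_{ql}|\le1$ has $\|e^{ql}\|_\infty>1/(4S^2)$. Otherwise the field of $x^{ql}$ would be within $1/(2S)$ of $F(x^{ql})$, and $x^{ql}$ would be a $1/S$-solution. Then $D_q\ge2S\ge d+2$, so $\sigma_q=1$.

Put $t_j=z_j-F_j(z)$. We have shown that $\sigma_{jk}=1$ for $k\le St_j$ and $\sigma_{jk}=0$ for $k\ge St_j+1$. Hence $|z_j-\Pi(t_j)|\le1/S$, and $z$ is a $1/S$-solution.

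**Step 2: removing compositions.** Write each product as a difference of squares. Then $\mathcal L_0$ is computed by a circuit of constant depth and size $\mathrm{poly}(S)$. Each gate has the form $a_g=\psi_g(\ell_g)$, where $\psi_g$ is $\chi$ or squaring, and $\ell_g$ is affine in the inputs and earlier gates. The output is an affine form $\ell_{\rm out}$.

Make each $a_g$ a minimizing variable, add a maximizing variable $\nu_g$, and put

$$\mathcal L_1=\ell_{\rm out}+\sum_g\nu_g\big(\psi_g(\ell_g)-a_g\big).$$

The field of $a_g$ is $t_g-\nu_g$, where $t_g$ involves only multipliers of later gates. In increasing order of depth, give $a_g$ the range $[-R_g,R_g]$ with $R_g\ge1+\sup|\psi_g(\ell_g)|$. In decreasing order, give $\nu_g$ the range $[-B_g,B_g]$ with $B_g\ge1+\sup|t_g|$. All these bounds are $\mathrm{poly}(S)$.

Consider an $\varepsilon_1$-solution with $\varepsilon_1<1/2$. If $\psi_g(\ell_g)-a_g>\varepsilon_1$, then $\nu_g\ge B_g-\varepsilon_1$. This makes the field of $a_g$ less than $-\varepsilon_1$. So $a_g\ge R_g-\varepsilon_1>\psi_g(\ell_g)$, a contradiction.

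The other sign is symmetric, so $|a_g-\psi_g(\ell_g)|\le\varepsilon_1$. Then $a_g$ is more than $\varepsilon_1$ from its endpoints, which gives $|\nu_g-t_g|\le\varepsilon_1$.

These are the evaluation and chain-rule recursions of the circuit, with errors at most $\varepsilon_1$. The depth is constant, and $\psi_g,\psi_g'$ have polynomial Lipschitz constants on their ranges. So the fields of $\mathcal L_1$ and $\mathcal L_0$ differ by at most $\mathrm{poly}(S)\varepsilon_1$ on the original variables.

**Step 3: making the function quadratic.** Let $\Psi_g'=\psi_g$. Replace $\nu_g\psi_g(\ell_g)$ by

$$\frac{\Psi_g(\ell_g+\tau\nu_g)-\Psi_g(\ell_g)}{\tau}.$$

This changes the field by at most $\mathrm{poly}(S)\tau$. Each non-quadratic term now has the form $U(\ell)$ with $\ell$ affine.

On the range of $\ell$, replace $U'$ by its piecewise linear interpolant on a grid $(t_r)$ of mesh $\tau'$. This interpolant has the form

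$$c_0+\sum_rc_r\,\Pi_{[0,1]}\Big(\frac{\ell-t_r}{\tau'}\Big).$$

The field changes by at most $\mathrm{poly}(S,1/\tau)\tau'$.

Finally, replace the term by the quadratic expression

$$c_0\ell+\sum_rc_r\Big(u_r(\ell-t_r)-\frac{\tau'}2u_r^2\Big).$$

Here $u_r\in[0,1]$ is a new variable, maximizing if $c_r>0$ and minimizing otherwise. Its field is $|c_r|(\tau'u_r-\ell+t_r)$. At an $\varepsilon_2$-solution, (3) gives

$$|c_r|\,\Big|u_r-\Pi_{[0,1]}\Big(\frac{\ell-t_r}{\tau'}\Big)\Big|\le\varepsilon_2\Big(|c_r|+\frac1{\tau'}\Big).$$

So the field on the previous variables is reproduced up to $\mathrm{poly}(S,1/\tau,1/\tau')\,\varepsilon_2$.

Choose $\varepsilon_1,\tau,\tau',\varepsilon_2$, in this order, as sufficiently small inverse polynomials in $S$. The result is a SADDLE instance of polynomial size and scale. Each of its $\varepsilon_2$-solutions restricts to an $\varepsilon$-solution for $\mathcal L_0$, and Step 1 then solves the AFF instance. ∎
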